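\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\bH}{\mathbf H}
\newcommand{\bd}{\mathbf d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sK}{\mathsf K}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}

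\begin{document}
\title{Joint Contraction of Continuous Policy and Value Iteration for Drift Control without a Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Shao and Wang couple a Langevin policy iteration with a continuous value iteration and derive Wasserstein contraction from a small-gain condition on the iterates. We remove this condition for uniformly elliptic problems with uncontrolled diffusion, a bounded saturating drift and a quadratically confining reward. Suppose that the Hamiltonian satisfies an error bound in the control, which is weaker than strong concavity. Take any discount rate $\beta>0$ and any $\rho<\min\{\beta,\kappa_*\}$, where $\kappa_*$ is the curvature of the Hamiltonian at the optimum. At all sufficiently low temperatures, any two synchronously coupled iterations then approach each other at rate $\rho$, uniformly in the state. The threshold $\min\{\beta,\kappa_*\}$ is optimal. We deduce Wasserstein contraction, a unique invariant law, and a value bias that is linear in the temperature. For strongly concave rewards and large $\beta$, contraction holds up to temperatures of order $\sqrt\beta$. A one-dimensional example shows that some restriction on the temperature is necessary. In the linear-quadratic model with a stabilizing Riccati solution, started below the optimal value, contraction holds at every discount rate and every temperature.
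\end{abstract}

\noindent\textbf{Keywords.} Stochastic control; Policy iteration; Langevin dynamics; Synchronous coupling; Wasserstein contraction; Hamilton--Jacobi--Bellman equation.

\section{Introduction}

Policy iteration solves a stochastic control problem by alternating between evaluating a policy and improving it. Its convergence for controlled diffusions is studied in \citet{puterman} and \citet{kss}. For entropy-regularized problems, \citet{twz} and \citet{mwz} obtain infinite horizon rates when the discount is large, and \citet{jiao} allow inexact steps on a finite horizon. Among schemes that are continuous in the iteration variable, the mirror flow of \citet{ss} converges exponentially under strong convexity, with exact policy evaluation. The actor-critic flow of \citet{zl} does so under strong concavity, a priori bounds on the iterates and a prescribed ratio of learning speeds. In neither flow is the policy driven by noise.

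Following \citet{fw} on relaxed controls, \citet{fsw} let the policy at each state follow a Langevin equation at temperature $\lambda$ while the value evolves at the same time. Their main result (Theorem 11 there) is the closest earlier work. It gives exponential contraction of the pair in the Wasserstein-2 distance at a fixed state. Its hypotheses are a moment bound, four coupling bounds with constants $\kappa,L_{VV},L_{uV},L_{Vu}$, and the small-gain condition
\begin{equation}\label{eq:smallgain}
\kappa(\beta-L_{VV})>L_{uV}L_{Vu}.
\end{equation}
Here $\kappa$ is a modulus of strong concavity of the Hamiltonian, and \eqref{eq:smallgain} acts as a lower bound on the discount rate $\beta$. The coupling bounds concern finitely many derivatives of the iterates, which in general do not solve a closed system. They are verified only for the linear-quadratic model, with constants that depend on the length of the run. In the experiments reported there, contraction is observed even when \eqref{eq:smallgain} fails.

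We treat the iteration as a closed evolution equation for the whole policy and value functions, and place all assumptions on the coefficients. We consider uniformly elliptic drift control with a bounded saturating drift and a quadratically confining reward (Assumption \ref{ass:data}). Strong concavity is replaced by an error bound (Assumption \ref{ass:eb}). Theorem \ref{thm:main} gives global contraction for \emph{every} $\beta>0$, uniformly in the state, at any rate below the optimal threshold $\min\{\beta,\kappa_*\}$, provided the temperature is low enough. The temperature need not decay. The theorem also covers any given temperature if the reward is strongly concave and $\beta$ is large. At low temperature, Corollary \ref{cor:bias} lowers the value bias from the order $\sqrt\lambda$ in \citet{fsw} to the sharp order $\lambda$. Unlike \citet{fsw}, we do not allow the control to enter the diffusion coefficient.

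The reason \eqref{eq:smallgain} can be dropped is that the gain from the policy to the value is the gradient of the Hamiltonian in the control, which vanishes at the optimum. The feedback loop therefore opens as the iteration converges. We prove that the noise-free iteration reaches the optimum uniformly from bounded sets. We then show that the expansion caused by a burst of noise is at most exponential in its square, so that Gaussian tails can pay for it. Balancing contraction near a stable state against rare excursions is a known strategy for small-noise systems; see \citet{ms} and \citet{tw}, and \citet{mattingly} for a related argument. Wasserstein distances weighted by a Lyapunov function appear in \citet{hm}.

Section \ref{sec:problem} sets up the iteration, proves that it is well posed and establishes convergence at zero temperature. Section \ref{sec:conv} contains the contraction theorem and the bias estimate. Section \ref{sec:ex} treats the linear-quadratic model at all discount rates and temperatures, and gives a nonlinear example in which the iteration expands.

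\section{Infinite Horizon Drift Control Problem}\label{sec:problem}

The state $X$ takes values in $\R^d$, the control takes values in $\R^n$, and
\[
dX_t=b(X_t,u_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x,\qquad
V(x)=\sup_u\E\int_0^\infty e^{-\beta t}f(X_t,u_t)\,dt .
\]
The supremum is over progressively measurable controls. Except in Section \ref{sec:lq}, the following is in force.

\begin{assumption}\label{ass:data}
\begin{enumerate}
\item[(i)] $\beta>0$, $\sigma\in C_b^2$, and $\sigma\sigma^\top$ is uniformly positive definite.
\item[(ii)] The functions $b$, $\nabla_ub$, $\nabla_u^2b$, $\nabla_u^2f$, $f(\cdot,0)$ and $\nabla_uf(\cdot,0)$ are bounded and Lipschitz.
\item[(iii)] The coordinates of $u$ can be split into groups $u=(u^1,\dots,u^l)$, with $l=1$ allowed, such that for some $m,m'>0$ and every $i$,
\[
u^i\cdot\nabla_{u^i}f(x,u)\le-m|u^i|^2+m',\qquad
\lim_{R\to\infty}\ \sup_{x,\,u:\,|u^i|\ge R}|u^i|\,|\nabla_{u^i}b(x,u)|=0 .
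\]
\end{enumerate}
\end{assumption}

In particular $-C(1+|u|^2)\le f\le C-m|u|^2/4$. Throughout, $C$ denotes a constant that may change from line to line. Put
\[
\cL y=\tfrac12\tr[\sigma\sigma^\top y_{xx}],\qquad \bH(x,u,p)=f(x,u)+b(x,u)^\top p .
\]
Let $\BUC$ be the space of bounded uniformly continuous functions on $\R^d$, with the supremum norm $\|\cdot\|_0$. Let $\BUC^1$ consist of those $y$ with $y,y_x\in\BUC$, with norm $\|y\|_1=\|y\|_0+\|y_x\|_0$. For $z=(u,v)$ in $\cX=\BUC(\R^d;\R^n)\times\BUC^1$ define
\[
\|z\|=\|u\|_0+\|v\|_1,\qquad S(z)=\|u\|_0^2+\|v\|_1 .
\]
The iteration of \citet{fsw} is the following equation for $Z_\tau=(u_\tau,v^\tau)$:
\begin{equation}\label{eq:Z}
\begin{cases}
du_\tau(x)=\nabla_u\bH(x,u_\tau(x),v^\tau_x(x))\,d\tau+dN_\tau,\\
\partial_\tau v^\tau=\cL v^\tau-\beta v^\tau+\bH(x,u_\tau,v^\tau_x),
\end{cases}
\qquad N_\tau=\int_0^\tau\sqrt{2\lambda(s)}\,dB_s .
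\end{equation}
The temperature $\lambda(\cdot)\ge0$ is deterministic, measurable and bounded. As in their paper, a single $n$-dimensional Brownian motion $B$ drives all states. They take $v^0$ to be the value of the policy $u_0$, whereas we allow any $Z_0\in\cX$. Parabolic equations are understood in the mild sense. We first record the linear estimates we need.

\begin{lemma}\label{lem:linear}
Let $c_\tau(x)$ be Borel with $|c|\le\|b\|_0$, let $\varphi\in C([0,\infty);\BUC)$, and let $y_0\in\BUC^1$. The equation $\partial_\tau y=\cL y-\beta y+c^\top y_x+\varphi$ has a unique solution $y\in C([0,\infty);\BUC^1)$, with the following properties.
\begin{enumerate}
\item[(i)] For $0\le\ell\le\tau$,
\[
y_\tau(x)=\E^c\Big[e^{-\beta\ell}y_{\tau-\ell}(X_\ell)+\int_0^\ell e^{-\beta t}\varphi_{\tau-t}(X_t)\,dt\Big],
\]
where under $\E^c$ the process $X$ starts at $x$ and has drift $c_{\tau-t}(X_t)$ and diffusion coefficient $\sigma$.
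\item[(ii)] There is $K$, depending only on $\sigma$ and $\|b\|_0$, such that with $k(t)=K(1+t^{-1/2})e^{-\beta t}$,
\[
\|y_\tau\|_1\le\min\big\{Ke^{-\beta\tau}\|y_0\|_1,\ k(\tau)\|y_0\|_0\big\}+\int_0^\tau k(\tau-s)\|\varphi_s\|_0\,ds .
\]
\item[(iii)] $\|y_{\tau+\delta}-y_\tau\|_1\le C\delta^{1/4}\sup_s(\|y_s\|_1+\|\varphi_s\|_0)$ for $\tau\ge1$ and $0<\delta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<t\le2$ the semigroup $P_t$ of $\cL$ satisfies the classical bounds
\[
\|P_t\varphi\|_1\le C\|\varphi\|_1,\qquad \|P_t\varphi\|_1\le Ct^{-1/2}\|\varphi\|_0,\qquad\|\partial_tP_t\varphi\|_1\le Ct^{-3/2}\|\varphi\|_0 ;
\]
see \citet[Chapter 3]{lunardi}. Picard iteration in Duhamel's formula gives existence and uniqueness. The solution lies in $W^{1,2}_{p,\rm loc}$ for all $p<\infty$, so the generalized It\^o formula \citep[Section 2.10]{krylov} gives (i).

For (ii), multiply by $e^{\beta\tau}$ to remove the discount. For $\tau\le1$ apply the singular Gronwall inequality to Duhamel's formula. For $\tau>1$ restart at $\tau-1$ and bound $\|y_{\tau-1}\|_0$ by (i). Finally, (iii) follows from Duhamel's formula started at $\tau-1$, since $\|(P_{t+\delta}-P_t)\varphi\|_1\le C\delta^{1/4}t^{-3/4}\|\varphi\|_0$ for $t\le1$.
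\end{proof}

The next estimate holds path by path, and it is essential that it is quadratic in the noise.

\begin{lemma}\label{lem:apriori}
For each $z\in\cX$ and each continuous path $N$ with $N_0=0$, system \eqref{eq:Z} has a unique solution $Z\in C([0,\infty);\cX)$ with $Z_0=z$. On bounded time intervals it is Lipschitz in $(z,N)$ on bounded sets. Moreover, with $\gamma=\frac12\min\{m,\beta,1\}$,
\begin{equation}\label{eq:apriori}
S(Z_\tau)\le C_0\Big(e^{-\gamma\tau}S(z)+1+\max_{s\le\tau}|N_s|^2\Big),\qquad\tau\ge0,
\end{equation}
where $C_0$ depends only on $\sigma,b,f$ and $\min\{\beta,1\}$.
\end{lemma}

\begin{proof}
In the variables $(u-N,v)$ the system is semilinear, and its nonlinearities map $\cX$ to $\BUC$ and are Lipschitz on bounded sets. Picard iteration and the singular Gronwall inequality give local existence, uniqueness and Lipschitz dependence. It remains to prove \eqref{eq:apriori} on the interval of existence. Fix $\tau$ and put
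\[
\bar N=\max_{s\le\tau}|N_s|,\qquad M_u=\sup_{s\le\tau}e^{-\gamma(\tau-s)}\|u_s\|_0^2,\qquad M_v=\sup_{s\le\tau}e^{-\gamma(\tau-s)}\|v^s\|_1 .
\]
Lemma \ref{lem:linear}(ii), with $c=b(\cdot,u)$ and $\varphi=f(\cdot,u)$, gives
\begin{equation}\label{eq:Mv}
M_v\le Ke^{-\gamma\tau}\|v^0\|_1+C_1(1+M_u).
\end{equation}
Given $\varepsilon>0$, choose $R_\varepsilon$ so that $|u^i||\nabla_{u^i}b|\le\varepsilon$ whenever $|u^i|\ge R_\varepsilon$. Fix $x$ and $i$, and let $\eta_s=u_s(x)-N_s$. If $|\eta^i_s|\ge2\bar N+2R_\varepsilon$, then $|u^i_s(x)|\ge|\eta^i_s|/2\ge R_\varepsilon$. Since $\nabla_uf$ is Lipschitz in $u$, at such times
\[
\frac{d}{ds}|\eta^i_s|^2\le2\eta_s^i\cdot\nabla_{u^i}f(x,\eta_s)+C|\eta^i_s|\bar N+4\varepsilon\|v^s\|_1
\le-m|\eta^i_s|^2+C(1+\bar N^2)+4\varepsilon\|v^s\|_1 .
\]
Integrate from the last time before $s$ at which $|\eta^i|\le2\bar N+2R_\varepsilon$, or from $0$ if there is none. This gives
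\[
|\eta^i_s|^2\le e^{-ms}|u^i_0(x)|^2+C_\varepsilon(1+\bar N^2)+4\varepsilon\int_0^se^{-m(s-r)}\|v^r\|_1\,dr .
\]
Summing over $i$ yields $M_u\le2e^{-\gamma\tau}\|u_0\|_0^2+C_\varepsilon(1+\bar N^2)+16l\varepsilon M_v/m$. Take $\varepsilon=m/(32lC_1)$ and combine this with \eqref{eq:Mv}.
\end{proof}

We now describe the optimal pair. The function $\max_u\bH(x,u,p)$ is $\|b\|_0$-Lipschitz in $p$, and Lipschitz in $x$ for bounded $p$. Thus the difference of two solutions of $\partial_\tau y=\cL y-\beta y+\max_u\bH(x,u,y_x)$ solves the equation of Lemma \ref{lem:linear} with $\varphi=0$. By part (ii), this semiflow is a strict contraction of $\BUC^1$ at large times, so it has a unique stationary point $v^*$. By elliptic regularity $v^*\in C_b^2$, and it solves the Hamilton--Jacobi--Bellman equation
\[
\beta v^*=\cL v^*+\max_u\bH(x,u,v^*_x).
\]
Set $p_0=\max\{2C_0,\|v^*_x\|_0\}$, a number determined by the data.

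\begin{assumption}\label{ass:eb}
There is $c_0>0$ such that, for all $x$ and $|p|\le p_0$, a maximizer $\hat u(x,p)$ of $\bH(x,\cdot,p)$ satisfies
\[
|\nabla_u\bH(x,u,p)|\ge c_0|u-\hat u(x,p)|\qquad\text{for all }u\in\R^n .
\]
\end{assumption}

This is the error bound condition of optimization; see \citet{kns}. It holds if $\bH$ is uniformly strongly concave in $u$ for $|p|\le p_0$, but it does not require concavity. For example, let
\[
f=f_0(x)-\tfrac12\sum_{i=1}^n r_i(x)u_i^2,\qquad b=b_0(x)+\sum_{i=1}^n b_i(x)\arctan u_i,
\]
with bounded Lipschitz coefficients of any size and $\inf r_i>0$. Then $\hat u_i+\hat u_i^3=b_i^\top p/r_i$, and
\[
|\partial_{u_i}\bH|=r_i|u_i-\hat u_i|\,\frac{1+u_i^2+u_i\hat u_i+\hat u_i^2}{1+u_i^2}\ge\tfrac34r_i|u_i-\hat u_i|
\]
for every $p$. So Assumptions \ref{ass:data}(ii), (iii) and \ref{ass:eb} hold for every $\beta>0$.

Under Assumption \ref{ass:eb} the maximizer is unique. For $|p|\le p_0$ the Hessian $\nabla^2_u\bH$ is bounded, and therefore
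\begin{equation}\label{eq:equiv}
c_0^2|u-\hat u|^2\le|\nabla_u\bH(x,u,p)|^2\le C\big(\bH(x,\hat u,p)-\bH(x,u,p)\big)\le C'|u-\hat u|^2 .
\end{equation}
The error bound also makes $\hat u$ Lipschitz in $(x,p)$. Hence $u^*=\hat u(\cdot,v^*_x)$ is bounded and Lipschitz, and It\^o's formula shows that it is an optimal feedback and that $v^*=V$. Write $z^*=(u^*,V)$ and
\[
\kappa_*=\inf_x\lambda_{\min}\big(-\nabla_u^2\bH(x,u^*(x),V_x(x))\big)\ge c_0 .
\]
Along any solution of \eqref{eq:Z}, the error $e_\tau=V-v^\tau$ satisfies both
\begin{align}
\partial_\tau e&=\cL e-\beta e+b(x,u_\tau)^\top e_x+\Gamma_\tau,\qquad\Gamma_\tau:=\bH(x,u^*,V_x)-\bH(x,u_\tau,V_x)\ge0,\label{eq:e1}\\
\partial_\tau e&=\cL e-\beta e+b(x,u^*)^\top e_x+\bH(x,u^*,v^\tau_x)-\bH(x,u_\tau,v^\tau_x).\label{eq:e2}
\end{align}

The next proof makes the policy improvement of \citet[Lemma 6]{fsw} quantitative. It uses a change of measure in the way distribution mismatch is used in policy gradient theory \citep{aklm}.

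\begin{proposition}\label{prop:zero}
Let Assumptions \ref{ass:data} and \ref{ass:eb} hold, and let $N\equiv0$. For every $R$, we have $\|Z_\tau-z^*\|\to0$ as $\tau\to\infty$, uniformly over $S(Z_0)\le R$.
\end{proposition}

\begin{proof}
By \eqref{eq:apriori} and Lemma \ref{lem:linear}(iii), after a time shift depending only on $R$ we may assume that
\[
S(Z_\tau)\le2C_0,\qquad\|v^{\tau+\delta}-v^\tau\|_1\le C\delta^{1/4}\qquad(\tau\ge0,\ 0<\delta\le1).
\]
All constants below are independent of the solution. The function $g_\tau=\nabla_u\bH(\cdot,u_\tau,v^\tau_x)=\partial_\tau u_\tau$ is bounded and $\frac14$-H\"older in $\tau$, uniformly in $x$.

The increment $w_\tau=v^{\tau+\delta}-v^\tau$ solves the linear equation with drift $c_\tau=b(\cdot,u_{\tau+\delta})$ and source
\[
\bH(x,u_{\tau+\delta},v^\tau_x)-\bH(x,u_\tau,v^\tau_x)\ge\delta|g_\tau|^2-C\delta^{5/4}.
\]
For $\ell\le\tau$ put $F=\int_0^\ell e^{-\beta t}|g_{\tau-t}(X_t)|^2dt$, so that $0\le F\le C$. Lemma \ref{lem:linear}(i) gives
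\begin{equation}\label{eq:improve}
w_\tau(x)\ge\delta\,\E^cF-C\delta^{5/4}-Ce^{-\beta\tau}.
\end{equation}
By \eqref{eq:equiv}, the source in \eqref{eq:e2} is at most $C|g_\tau|^2$. Let $c^*=b(\cdot,u^*)$. Both drifts are bounded by $\|b\|_0$ and $\sigma\sigma^\top$ is uniformly elliptic. Girsanov's theorem and the Cauchy--Schwarz inequality therefore give, with constants independent of $\delta$,
\begin{equation}\label{eq:dominate}
e_\tau(x)\le Ce^{-\beta\ell}+C\,\E^{c^*}F\le Ce^{-\beta\ell}+Ce^{C\ell}(\E^cF)^{1/2}.
\end{equation}

Fix $\varepsilon>0$ and choose $\ell$ so that the first term on the right is at most $\varepsilon/2$. There is then $a=a(\varepsilon)>0$ such that $e_\tau(x)\ge\varepsilon$ implies $\E^cF\ge a$. Choose $\delta$, and then $\tau_1\ge\ell$, so that for $\tau\ge\tau_1$ the two error terms in \eqref{eq:improve} sum to at most $\min\{a\delta/2,\varepsilon\}$. Since $e_{\tau+\delta}=e_\tau-w_\tau$,
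\[
e_{\tau+\delta}(x)\le\max\{e_\tau(x)-a\delta/2,\ 2\varepsilon\},\qquad\tau\ge\tau_1 .
\]
As $e$ is bounded, $e_\tau\le2\varepsilon$ everywhere after a time depending only on $\varepsilon$. Equation \eqref{eq:e1} gives $e_\tau\ge-Ce^{-\beta\tau}$. Hence $\|e_\tau\|_0\to0$ uniformly. By Lemma \ref{lem:linear}(ii), $\|e_\tau\|_1\le k(s)\|e_{\tau-s}\|_0+C\sqrt s$ for every $s\in(0,1]$, so also $\|e_\tau\|_1\to0$ uniformly.

Finally let $g^*_\tau=\nabla_u\bH(\cdot,u_\tau,V_x)$. Then $|g_\tau-g^*_\tau|\le C\|e_\tau\|_1$, and \eqref{eq:equiv} gives
\[
\partial_\tau\Gamma_\tau=-g^*_\tau\cdot g_\tau\le-\tfrac12|g^*_\tau|^2+C\|e_\tau\|_1^2\le-C^{-1}\Gamma_\tau+C\|e_\tau\|_1^2 .
\]
Thus $\|\Gamma_\tau\|_0\to0$ uniformly, and by \eqref{eq:equiv} so does $\|u_\tau-u^*\|_0$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

From now on $Z=(u,v)$ and $\tilde Z=(\tilde u,\tilde v)$ solve \eqref{eq:Z} with the same noise and start from $z$ and $\tilde z$. The following lemma takes the place of the coupling bounds. Its gain $G_s$ varies along the trajectories.

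\begin{lemma}\label{lem:diff}
Let $0\le r<\beta$ and $\iota=\int_0^\infty k(t)e^{rt}dt$. Let $\alpha,G\ge0$ be bounded measurable functions on $[0,\tau]$. Suppose that for all $s\le\tau$, all $x$, and all $w$ on the segment joining $u_s(x)$ to $\tilde u_s(x)$,
\[
\nabla_u^2\bH(x,w,\tilde v^s_x(x))\preceq(\alpha_s-r)I,\qquad|\nabla_u\bH(x,w,\tilde v^s_x(x))|\le G_s .
\]
Then, with $K_1=\|\nabla_ub\|_0$ and $C$ depending only on $K$ and $K_1$,
\[
\|Z_\tau-\tilde Z_\tau\|\le C(1+\iota)\big(1+\iota\sup G\big)\exp\Big(-r\tau+\int_0^\tau(\alpha_s+K_1\iota G_s)\,ds\Big)\|z-\tilde z\| .
\]
\end{lemma}

\begin{proof}
Put $y_t=e^{rt}\|u_t-\tilde u_t\|_0$ and $h_t=e^{rt}\|v^t-\tilde v^t\|_1$. The noise cancels, and
\[
\partial_t(u-\tilde u)=\nabla_u\bH(x,u,\tilde v_x)-\nabla_u\bH(x,\tilde u,\tilde v_x)+\nabla_ub(x,u)^\top(v_x-\tilde v_x).
\]
Hence $y_t\le y_0+\int_0^t(\alpha_sy_s+K_1h_s)\,ds$. The difference $v-\tilde v$ solves the linear equation with drift $b(\cdot,u)$ and source $\bH(x,u,\tilde v_x)-\bH(x,\tilde u,\tilde v_x)$. Therefore
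\[
h_t\le Ke^{-(\beta-r)t}h_0+\int_0^tk(t-s)e^{r(t-s)}G_sy_s\,ds .
\]
By Fubini's theorem $\int_0^th_s\,ds\le\iota h_0+\iota\int_0^tG_sy_s\,ds$. Gronwall's inequality now gives
\[
y_t\le(y_0+K_1\iota h_0)\exp\int_0^t(\alpha_s+K_1\iota G_s)\,ds .
\]
It remains to use $h_\tau\le Kh_0+\iota\,\sup G\,\sup_{t\le\tau}y_t$.
\end{proof}

All laws on $\cX$ are understood to be tight. The iteration preserves this class, because the solution is continuous in $(z,N)$. For a metric $\bd$ on $\cX$ and $q\ge1$, let
\[
\cW_{q,\bd}(\mu,\tilde\mu)=\inf\big(\E\,\bd(Z,\tilde Z)^q\big)^{1/q},
\]
the infimum being over couplings of $\mu$ and $\tilde\mu$. We write $\cW_q$ when $\bd$ is the norm distance. The laws with finite $q$-th moment are complete under $\cW_q$. At constant temperature, $\cP_\tau$ denotes the Markov semigroup of \eqref{eq:Z}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:data} hold and let $q\ge1$. Suppose that either
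\begin{enumerate}
\item[(A)] Assumption \ref{ass:eb} holds, $\beta>0$ is arbitrary, and $0<\rho<\min\{\beta,\kappa_*\}$; or
\item[(B)] $\nabla_u^2f\preceq-\kappa I$, $0<\rho<\kappa$, and $\beta\ge\beta_0$, where $\beta_0$ depends only on $\sigma,b,f,\kappa,\rho$.
\end{enumerate}
Then there are $\lambda_0,\theta,C>0$ such that, for every temperature schedule with $0\le\lambda(\cdot)\le\lambda_0$ and all $z,\tilde z\in\cX$,
\begin{equation}\label{eq:main}
\bd(z,\tilde z):=\Big(\E\sup_{\tau\ge0}e^{q\rho\tau}\|Z_\tau-\tilde Z_\tau\|^q\Big)^{1/q}\le Ce^{\theta(S(z)+S(\tilde z))}\|z-\tilde z\| .
\end{equation}
In case (B) one may take $\lambda_0=c\sqrt\beta$, with $c>0$ independent of $\beta$.

If the temperature is a constant $\lambda\le\lambda_0$, then $\bd$ is a metric with $\bd(z,\tilde z)\ge\|z-\tilde z\|$, and for all laws $\mu,\tilde\mu$,
\begin{equation}\label{eq:W}
\cW_{q,\bd}(\mu\cP_\tau,\tilde\mu\cP_\tau)\le e^{-\rho\tau}\,\cW_{q,\bd}(\mu,\tilde\mu),\qquad\tau\ge0 .
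\end{equation}
Moreover, there is a unique invariant law $\pi_\lambda$, and $\cW_q(\delta_z\cP_\tau,\pi_\lambda)\le C_ze^{-\rho\tau}$ for every $z\in\cX$.
\end{theorem}

\begin{proof}
Fix $\rho_1>\rho$, below $\min\{\beta,\kappa_*\}$ in case (A) and below $\kappa$ in case (B). Choose $T$ with $C_0e^{-\gamma T}\le\frac12$; in case (A) it will be enlarged in Step 2. Put
\[
I_j=[jT,(j+1)T],\qquad\nu_j=\max_{s\in I_j}|N_s-N_{jT}|,\qquad s_0=S(z)+S(\tilde z).
\]
We first prove that, for every continuous path $N$,
\begin{equation}\label{eq:path}
\|Z_\tau-\tilde Z_\tau\|\le C\exp\Big(-\rho_1\tau+\theta s_0+\theta\sum_{j\le\tau/T}\nu_j^2\Big)\|z-\tilde z\| .
\end{equation}

\emph{Step 1: size of the iterates.} Define $Y_0=s_0$ and $Y_{j+1}=\frac12Y_j+2C_0\nu_j^2$. Applying \eqref{eq:apriori} on successive intervals gives $S(Z_{jT})+S(\tilde Z_{jT})\le4C_0+Y_j$, and then
\begin{equation}\label{eq:size}
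\max_{s\in I_j}\big(S(Z_s)+S(\tilde Z_s)\big)\le C(1+Y_j+\nu_j^2),\qquad\sum_{j\le J}Y_j\le2s_0+4C_0\sum_{j<J}\nu_j^2 .
\end{equation}
We also have $|\nabla_u\bH|\le C(1+|u|+|p|)$ and $|\nabla_u^2\bH|\le C(1+|p|)$. So Lemma \ref{lem:diff} always applies with $r=0$ and $\alpha_s=G_s=C(1+S(Z_s)+S(\tilde Z_s))$, and it gives
\begin{equation}\label{eq:bad}
\|Z_s-\tilde Z_s\|\le e^{C(1+Y_j+\nu_j^2)}\|Z_{jT}-\tilde Z_{jT}\|,\qquad s\in I_j,
\end{equation}
with $C$ depending on $T$.

\emph{Step 2: case (A).} Fix $r$ with $\rho_1<r<\min\{\beta,\kappa_*\}$. Recall that $\nabla_u\bH(x,u^*,V_x)=0$. If $\varepsilon_0$ is small and both solutions stay within $\varepsilon_0$ of $z^*$ on $I_j$, then Lemma \ref{lem:diff} applies there with $\alpha=0$ and $G=C\varepsilon_0$. Decrease $\varepsilon_0$ so that $K_1\iota G\le(r-\rho_1)/2$. Across $I_j$ the distance is then multiplied by at most $Ce^{-(r+\rho_1)T/2}$, where neither $C$ nor $\varepsilon_0$ depends on $T$.

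Enlarge $T$ so that this factor is at most $e^{-\rho_1T}$. By Proposition \ref{prop:zero}, enlarge it further so that every noise-free solution starting in $\{S\le4C_0+1\}$ lies within $\varepsilon_0/2$ of $z^*$ from time $T$ on. By Lemma \ref{lem:apriori}, there is $\varepsilon_1>0$ such that noise of size at most $2\varepsilon_1$ moves these solutions by at most $\varepsilon_0/2$ on $[0,2T]$.

Call $j\ge1$ \emph{good} if $Y_{j-1}\le1$ and $\nu_{j-1},\nu_j\le\varepsilon_1$. Call all other indices, including $0$, \emph{bad}. If $j$ is good, both solutions lie in $\{S\le4C_0+1\}$ at time $(j-1)T$, and so they stay within $\varepsilon_0$ of $z^*$ on $I_j$. Their distance then shrinks by the factor $e^{-\rho_1T}$ across $I_j$. For $j\ge1$,
\[
\mathbf 1_{\{j\text{ bad}\}}\le Y_{j-1}+\varepsilon_1^{-2}(\nu_{j-1}^2+\nu_j^2).
\]
Let $J=\lfloor\tau/T\rfloor$, and use \eqref{eq:bad} on the bad intervals and on $I_J$. The logarithm of the total factor up to time $\tau$ is at most
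\[
-\rho_1\tau+C+C\sum_{j\le J}\big(\mathbf 1_{\{j\text{ bad}\}}+Y_j+\nu_j^2\big)\le-\rho_1\tau+C\Big(1+s_0+\sum_{j\le J}\nu_j^2\Big),
\]
by \eqref{eq:size}. This proves \eqref{eq:path}.

\emph{Step 3: case (B).} Let $\beta\ge\max\{1,2\kappa\}$. Then $C_0$, $T$ and the constants in this step do not depend on $\beta$. Apply Lemma \ref{lem:diff} on $[0,\tau]$ with $r=\kappa$, $\alpha_s=C\|\tilde v^s\|_1$ and $G$ as in Step 1. Here $\iota\le C\beta^{-1/2}$. Integrating the estimate of Lemma \ref{lem:linear}(ii) for $\tilde v$ gives
\[
\int_0^\tau\alpha_s\,ds\le C\iota\Big(s_0+\int_0^\tau(1+S(\tilde Z_s))\,ds\Big).
\]
Since $1+\iota\sup G\le e^{\iota\sup G}$, the bounds \eqref{eq:size} yield
\[
\|Z_\tau-\tilde Z_\tau\|\le C\exp\Big(-\kappa\tau+\theta\Big(\tau+s_0+\sum_{j\le\tau/T}\nu_j^2\Big)\Big)\|z-\tilde z\|,\qquad\theta=C\beta^{-1/2}.
\]
Choosing $\beta_0$ so that $\theta\le\kappa-\rho_1$ gives \eqref{eq:path}.

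\emph{Step 4: moments.} The $\nu_j$ are independent. By a deterministic time change, $\nu_j^2$ is stochastically dominated by $2\lambda_0\max_{s\le T}|B_s|^2$. Hence there is $c>0$, independent of $\beta$ in case (B), such that $\theta\lambda_0\le c$ implies $\E e^{q\theta\nu_j^2}\le e^{q(\rho_1-\rho)T/2}$ for all $j$. Bounding the supremum over $\tau$ by a sum over intervals, we get from \eqref{eq:path}
\[
\bd(z,\tilde z)^q\le Ce^{q\theta s_0}\|z-\tilde z\|^q\sum_{J\ge0}e^{-q(\rho_1-\rho)JT}\,e^{q(\rho_1-\rho)(J+1)T/2}.
\]
The series converges. This proves \eqref{eq:main} with $\lambda_0=c/\theta$, which is a multiple of $\sqrt\beta$ in case (B).

\emph{Step 5: constant temperature.} Minkowski's inequality gives the triangle inequality for $\bd$, and the term $\tau=0$ gives $\bd(z,\tilde z)\ge\|z-\tilde z\|$. By the Markov property,
\[
\E\,\bd(Z_\tau,\tilde Z_\tau)^q=\E\sup_{s\ge0}e^{q\rho s}\|Z_{\tau+s}-\tilde Z_{\tau+s}\|^q\le e^{-q\rho\tau}\bd(z,\tilde z)^q .
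\]
Integrating against a coupling of $\mu$ and $\tilde\mu$ gives \eqref{eq:W}.

By Step 1, $S(Z_s)\le C\big(1+S(z)+\sum_{j\le J}2^{j-J}\nu_j^2\big)$ on $I_J$. After decreasing $c$, H\"older's inequality gives $\sup_s\E e^{2q\theta S(Z_s)}<\infty$. By \eqref{eq:main}, $C_z:=\sup_s(\E\,\bd(z,Z_s)^q)^{1/q}$ is then finite, and \eqref{eq:W} gives
\[
\cW_q(\delta_z\cP_\tau,\delta_z\cP_{\tau+s})\le C_ze^{-\rho\tau},\qquad s\ge0 .
\]
So $\delta_z\cP_\tau$ converges at rate $\rho$ to a law $\pi_\lambda$, which does not depend on $z$ by \eqref{eq:main}. It is invariant because $\cP_\tau$ preserves bounded continuous functions. If $\mu$ is invariant and $F$ is bounded and continuous, then $\mu(F)=\mu(\cP_\tau F)\to\pi_\lambda(F)$ by dominated convergence. Hence $\mu=\pi_\lambda$.
\end{proof}

\begin{remark}
The range of rates in (A) cannot be extended beyond $\min\{\beta,\kappa_*\}$. Adding a constant $a$ to $v^0$ leaves the policy unchanged and adds $ae^{-\beta\tau}$ to $v^\tau$. So \eqref{eq:main} forces $\rho\le\beta$ at every temperature. Next take $\lambda=0$, $\tilde z=z^*$ and $z=z^*+\varepsilon(y,0)$ with $y\in\R^n$. On bounded time intervals $\|u_\tau-u^*\|_0=O(\varepsilon)$, so \eqref{eq:equiv} and \eqref{eq:e1} give $\|e_\tau\|_1=O(\varepsilon^2)$. Consequently
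\[
\varepsilon^{-1}(u_\tau-u^*)(x)\to\exp\big(\tau\nabla^2_u\bH(x,u^*,V_x)\big)y\qquad\text{as }\varepsilon\to0,
\]
and \eqref{eq:main} forces $\rho\le\kappa_*$.

For comparison, the rate in \citet{fsw} is the smaller root of $(\kappa-\rho)(\beta-L_{VV}-\rho)=L_{uV}L_{Vu}$. It is strictly below $\min\{\kappa,\beta-L_{VV}\}$ whenever the right side is positive. Their norm at a fixed state also contains $v_{xx}$ and two derivatives of the policy. These do not enter the policy update under drift control, and we do not estimate them.
\end{remark}

We now compare the iterates with the optimal pair.

\begin{corollary}\label{cor:bias}
Let Assumptions \ref{ass:data} and \ref{ass:eb} hold, $q\ge1$ and $0<\rho<\min\{\beta,\kappa_*\}$. There are $\lambda_0,C>0$, and for each initial point $z\in\cX$ a constant $C_z$, such that for every schedule $0\le\lambda(\cdot)\le\lambda_0$,
\begin{align}
\big(\E\|u_\tau-u^*\|_0^q\big)^{1/q}&\le C_ze^{-\rho\tau}+C\Big(\int_0^\tau e^{-2\rho(\tau-s)}\lambda(s)\,ds\Big)^{1/2},\label{eq:biasu}\\
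\big(\E\|v^\tau-V\|_1^q\big)^{1/q}&\le C_ze^{-\rho\tau}+C\int_0^\tau e^{-\rho(\tau-s)}\lambda(s)\,ds .\label{eq:biasv}
\end{align}
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:main} with a rate $\rho'>\rho$. Let $J=\lfloor\tau\rfloor$. For $j\le J$, let $Z^j$ be the solution started from $z^*$ at time $j$ and driven by the same $B$. Then
\[
Z_\tau-z^*=(Z_\tau-Z^0_\tau)+\sum_{j<J}(Z^j_\tau-Z^{j+1}_\tau)+(Z^J_\tau-z^*).
\]
The first term has $L^q$ norm at most $C_ze^{-\rho\tau}$. Put $t_j=\min\{j+1,\tau\}$ and $\omega_j=\max_{j\le s\le t_j}|N_s-N_j|$. Since $z^*$ is stationary without noise, Lemma \ref{lem:apriori} gives
\[
S(Z^j_{t_j})\le C(1+\omega_j^2),\qquad\|Z^j_{t_j}-z^*\|\le C(\omega_j+\omega_j^2).
\]
Here we used Lipschitz dependence when $\omega_j\le1$ and \eqref{eq:apriori} otherwise. For $j<J$, apply \eqref{eq:main} conditionally from time $j+1$. If $\lambda_0$ is small, the term with index $j\le J$ thus has $L^q$ norm at most
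\[
Ce^{-\rho'(\tau-j)}\big\|e^{C\omega_j^2}(\omega_j+\omega_j^2)\big\|_{L^q}\le Ce^{-\rho'(\tau-j)}\Big(\int_j^{t_j}\lambda(s)\,ds\Big)^{1/2}.
\]
Summing over $j$ with the Cauchy--Schwarz inequality gives \eqref{eq:biasu}. By \eqref{eq:equiv}, \eqref{eq:e1} and Lemma \ref{lem:linear}(ii),
\[
\|e_\tau\|_1\le Ke^{-\beta\tau}\|e_0\|_1+C\int_0^\tau k(\tau-s)\|u_s-u^*\|_0^2\,ds .
\]
Insert \eqref{eq:biasu} with exponent $2q$ and use $\int_0^tk(t-s)e^{-2\rho s}ds\le Ce^{-\rho t}$. This gives \eqref{eq:biasv}.
\end{proof}

\begin{remark}
Every schedule with $\lambda(\cdot)\le\lambda_0$ and $\lambda(\tau)\to0$ therefore recovers the optimal pair, uniformly in the state. At constant temperature the policy bias is $O(\sqrt\lambda)$ and the value bias is $O(\lambda)$. Both orders are attained for $b=0$ and $f=-|u|^2/2$, where $\E|u_\tau(x)|^2\to n\lambda$ and $V(x)-\E v^\tau(x)\to n\lambda/(2\beta)$.
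\end{remark}

\section{Examples}\label{sec:ex}

The two examples below concern the role of the temperature. In the first it is unrestricted, and in the second it destroys contraction.

\subsection{Linear-Quadratic Model}\label{sec:lq}

Let $b=\sA x+\sB u$ and $f=-x^\top\sQ x-u^\top\sR u$, with $\sQ\succeq0$, $\sR\succ0$ and constant $\sigma$. This model is outside Assumption \ref{ass:data}. As shown in \citet[Section 4.1]{fsw}, the iteration preserves the form $u_\tau=\sK_\tau x+\xi_\tau$, $v^\tau=x^\top\sP_\tau x+m_\tau^\top x+c_\tau$ with $\sP_\tau$ symmetric. The parameters $\Theta=(\sK,\sP,\xi,m,c)$ solve
\begin{align*}
\dot\sK&=-2\sR\sK+2\sB^\top\sP,\\
\dot\sP&=-\beta\sP-\sQ-\sK^\top\sR\sK+(\sA+\sB\sK)^\top\sP+\sP(\sA+\sB\sK),\\
d\xi&=(-2\sR\xi+\sB^\top m)\,d\tau+dN_\tau,\\
\dot m&=\big((\sA+\sB\sK)^\top-\beta I\big)m+\dot\sK^\top\xi,\\
\dot c&=-\beta c-\xi^\top\sR\xi+\xi^\top\sB^\top m+\tr[\sigma\sigma^\top\sP].
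\end{align*}
Assume that the algebraic Riccati equation has a stabilizing solution. That is, the first two equations have a stationary point $(\sK^*,\sP^*)$ for which $\sA_*=\sA+\sB\sK^*-\frac\beta2I$ has spectral abscissa $-a_*<0$.

\begin{proposition}\label{prop:lq}
Let $\beta>0$, let $\lambda(\cdot)$ be any bounded schedule, let $q\ge1$, and let
\[
0<\rho<\rho_{LQ}:=\min\{\beta,\ 2\lambda_{\min}(\sR),\ 2a_*\}.
\]
Consider two solutions driven by the same $B$. Suppose that their initial data are independent of $B$ and bounded by $M$ in $L^{2q}$, that the initial matrices are deterministic, and that $\sP_0,\tilde\sP_0\preceq\sP^*$. Then
\[
\|\Theta_\tau-\tilde\Theta_\tau\|_{L^q}\le Ce^{-\rho\tau}\|\Theta_0-\tilde\Theta_0\|_{L^{2q}},\qquad\tau\ge0,
\]
where $C$ depends on the initial data only through $M$.
\end{proposition}

\begin{proof}
Put $\Delta=\sK-\sK^*$ and $\sE=\sP^*-\sP$. Since $\sR\sK^*=\sB^\top\sP^*$,
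\[
\dot\Delta=-2\sR\Delta-2\sB^\top\sE,\qquad\dot\sE=(\sA_*+\sB\Delta)^\top\sE+\sE(\sA_*+\sB\Delta)+\Delta^\top\sR\Delta .
\]
The second equation preserves $\sE\succeq0$. We add the squared policy distance, which is the Lyapunov function of mirror descent (compare \citealp{ss}), to the value error. The cross terms cancel:
\[
\frac d{d\tau}\Big(\sE+\tfrac12\Delta^\top\Delta\Big)=\sA_*^\top\sE+\sE\sA_*-\Delta^\top\sR\Delta .
\]
Let $\Sigma\succ0$ solve $\sA_*\Sigma+\Sigma\sA_*^\top=-I$, and put $\Phi=\tr[\Sigma(\sE+\frac12\Delta^\top\Delta)]$. Then
\[
\dot\Phi=-\tr\,\sE-\tr[\Sigma\Delta^\top\sR\Delta]\le-C^{-1}\Phi .
\]
So $(\Delta,\sE)$ exists globally and tends to zero exponentially, uniformly over the allowed data.

We use the following consequence of Gronwall's inequality. Suppose that a matrix function differs by an integrable term from a constant matrix with spectrum in $\{\mathrm{Re}\le-\rho_{LQ}\}$. Then its transition matrix from $s$ to $\tau$ is $O(e^{-\rho'(\tau-s)})$ for every $\rho'<\rho_{LQ}$.

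This applies to the linear equation for $(\Delta-\tilde\Delta,\sE-\tilde\sE)$. Its limiting matrix is block triangular, with diagonal blocks $\Delta\mapsto-2\sR\Delta$ and $\sE\mapsto\sA_*^\top\sE+\sE\sA_*$. It also applies to the drift matrix of $(\xi,m)$. That limit is block triangular with diagonal blocks $-2\sR$ and $\sA_*^\top-\frac\beta2I$, and $a_*+\beta/2\ge\min\{2a_*,\beta\}$.

Hence $(\xi,m)$ and $(\tilde\xi,\tilde m)$ are bounded in $L^{2q}$, uniformly in $\tau$. Their difference solves a noise-free linear equation with forcing at most $C(|\Delta-\tilde\Delta|+|\sE-\tilde\sE|)(|\tilde\xi|+|\tilde m|)$. Its $L^{2q}$ norm is therefore at most $C(1+\tau)e^{-\rho'\tau}\|\Theta_0-\tilde\Theta_0\|_{L^{2q}}$. By H\"older's inequality, the forcing in the equation for $c-\tilde c$ satisfies the same bound in $L^q$. Integrating that equation and taking $\rho'>\rho$ completes the proof.
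\end{proof}

The condition $\sP_0\preceq\sP^*$ holds whenever $v^0$ is the value of a stabilizing affine policy. In both scalar experiments of \citet{fsw} one has $\rho_{LQ}=\beta=0.05$. Proposition \ref{prop:lq} thus gives mean-square contraction at every rate below $0.1$. This matches the reference decay $e^{-0.1\tau}$ that they observe, including where \eqref{eq:smallgain} fails.

\subsection{Loss of Contraction at Positive Temperature}

In this example the reward is strongly concave and the optimal value is constant. The policy dynamics with the value frozen at $V$ contracts at rate one, at every temperature. The instability comes from the feedback through the value.

\begin{proposition}\label{prop:counter}
Let $d=n=1$, $\sigma=\sqrt2$ and $f=-u^2/2$. For every $\beta>0$ and every constant $\lambda>0$, there are a smooth drift $b=b(u)$ satisfying Assumptions \ref{ass:data} and \ref{ass:eb}, and points $z_\varepsilon$ with $\|z_\varepsilon-z^*\|=\varepsilon$, such that for some $c>0$,
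\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\cW_2(\delta_{z_\varepsilon}\cP_\tau,\delta_{z^*}\cP_\tau)\ge ce^{c\tau},\qquad\tau\ge0 .
\]
\end{proposition}

\begin{proof}
\emph{The model.} Write $\langle u\rangle=\sqrt{1+u^2}$. For $L>0$ define
\[
\psi(u)=\int_0^u\frac{\langle s\rangle}{(1+s^2/L^2)^2}\,ds,\qquad\Lambda(u)=-1+\frac{L^2u\,\psi(u)\psi'(u)}{1+L^2\psi(u)^2}.
\]
The function $\Lambda$ is bounded, is at least $-1$, and tends to $-1$ as $|u|\to\infty$. For $u\ne0$, as $L\to\infty$,
\[
\Lambda(u)\to-1+\frac{u\langle u\rangle}{\int_0^u\langle s\rangle\,ds}>0 .
\]
Let $\varrho$ be the density of $N(0,\lambda)$. By Fatou's lemma we can fix $L$ so that $\bar\Lambda:=\int\Lambda\varrho\,du>0$. For a frequency $\omega$ to be chosen, put $a=\beta+\omega^2$ and $b=(La/\omega)\psi$.

Assumption \ref{ass:data} holds because $\psi'(u)=O(|u|^{-3})$. The map $u\mapsto u/\psi'(u)$ is onto $\R$ and has a positive derivative. So $\partial_u\bH=-\psi'(u)\big(u/\psi'(u)-Lap/\omega\big)$ has exactly one zero $\hat u(p)$, and this zero is simple. The ratio $|\partial_u\bH|/|u-\hat u(p)|$ extends to a positive continuous function, and tends to $1$ as $|u|\to\infty$, uniformly for bounded $p$. This gives Assumption \ref{ass:eb}. Here $z^*=(0,0)$.

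\emph{Linearization.} The solution started at $z^*$ is constant in $x$. Its policy $U$ solves $dU=-U\,d\tau+\sqrt{2\lambda}\,dB$ with $U_0=0$, and has generator $\cM=\lambda\partial_u^2-u\partial_u$. Take $z_\varepsilon=(\varepsilon\cos\omega x,0)$. The nonlinearities are smooth maps on $\cX$, so the solution is pathwise differentiable in $\varepsilon$. Its derivative at $\varepsilon=0$ is the real part of $e^{i\omega x}\big(\xi_\tau,\ \eta_\tau/(iLa)\big)$, where $\xi_0=1$, $\eta_0=0$ and
\[
\dot\xi=-\xi+\psi'(U)\eta,\qquad\dot\eta=a\big(iL\psi(U)-1\big)\big(\eta-r(U)\xi\big),\qquad r(u)=\frac{iLu}{iL\psi(u)-1}.
\]
Note that $\mathrm{Re}(-1+\psi'r)=\Lambda$. Put $\hat r=r/\langle u\rangle$ and $\zeta=\eta/\langle U\rangle-\hat r(U)\xi$. The functions
\[
\psi'r,\quad\langle u\rangle\psi',\quad\hat r,\quad\hat r',\quad\cM\hat r,\quad\langle u\rangle(\langle u\rangle^{-1})',\quad\langle u\rangle\cM(\langle u\rangle^{-1})
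\]
are bounded and do not depend on $a$. By It\^o's formula,
\begin{equation}\label{eq:slow}
\dot\xi=(-1+\psi'r)(U)\,\xi+\langle U\rangle\psi'(U)\,\zeta,\qquad d\zeta=a\big(iL\psi(U)-1\big)\zeta\,d\tau+\ell_1\,d\tau+\ell_2\,dB,
\end{equation}
where $\ell_1,\ell_2$ are linear in $(\xi,\zeta)$ with coefficients bounded independently of $a$. Also $\zeta_0=0$.

\emph{Growth.} Define $\chi$ by $\chi(0)=0$ and $\lambda\varrho(u)\chi'(u)=\int_{-\infty}^u(\bar\Lambda-\Lambda)\varrho\,ds$, so that $\cM\chi=\bar\Lambda-\Lambda$. Gaussian tail bounds show that $\chi'$ is bounded. Since $\bar\Lambda-\Lambda>0$ for large $|u|$, we have $u\chi'(u)<0$ there. Thus $\phi=e^{2\chi}$, $\phi'/\phi$ and $\cM\phi/\phi$ are bounded, and
\[
\cM\phi+2\Lambda\phi=(2\bar\Lambda+4\lambda\chi'^2)\phi\ge2\bar\Lambda\phi .
\]
For $\delta>0$ let $Q=\phi(U)(|\xi|^2-\delta|\zeta|^2)$. By \eqref{eq:slow}, the drift of $Q$ is at least
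\[
\phi(U)\Big(2\bar\Lambda|\xi|^2-C|\xi||\zeta|+2\delta a|\zeta|^2-C\delta(|\xi|^2+|\zeta|^2)\Big),
\]
with $C$ independent of $a$ and $\delta$. Choose $\delta$ with $C\delta\le\bar\Lambda/2$. Then choose $\omega$, and hence $a$, so large that this expression is at least $\bar\Lambda\phi(U)|\xi|^2\ge\bar\Lambda Q$. The linear system \eqref{eq:slow} has bounded coefficients, so the local martingale part of $Q$ is a martingale. Hence $\E Q_\tau\ge e^{\bar\Lambda\tau}$, and $\E|\xi_\tau|^2\ge e^{\bar\Lambda\tau}/\sup\phi$.

Let $u^\varepsilon_\tau$ be the policy started from $z_\varepsilon$. The policy started from $z^*$ is constant in $x$. Under \emph{any} coupling, their distance is therefore at least half the oscillation of $u^\varepsilon_\tau$ over $x$. This half-oscillation, divided by $\varepsilon$, tends pathwise to $|\xi_\tau|$. Fatou's lemma completes the proof.
\end{proof}

Thus the temperature threshold in Theorem \ref{thm:main}(A) must depend on the coefficients, and no other choice of coupling can remove it.

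\end{document}
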